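# Optimal Constants in the Equivalence of Higher-Order TV Functionals on Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract** Benning, Brune, Burger and Müller proved that total variation (TV), its infimal convolution with second-order total variation (ICTV) and generalized total variation (GTV) are equivalent for functions on a rectangle with vanishing zeroth and first moments. The equivalence is now known for every order on Lipschitz domains, with unspecified constants. For bounded convex domains in dimension $n\ge2$, every order $k\ge2$ and all positive weights, we determine the best constant in the estimate of TV modulo polynomials by GTV, up to factors depending only on $n$ and $k$. Up to such factors, the supremum of ICTV/GTV over all functions and weights is $(L/r)^{\lfloor k/2\rfloor}$, where $L$ is the diameter and $r$ the inradius.

For $k=2$ and weights $(1,\beta)$ we also obtain exact values. On a box with sides $\ell_1\ge\dots\ge\ell_n$, the best constant in the original anisotropic estimate is $2\beta/\ell_1$ whenever $\beta\le \ell_n/(12n)$. On a convex domain and for sufficiently large $\beta$, we give a formula for the supremum of ICTV/GTV. In the isotropic case it is at least $2$, with equality only for balls.

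**Keywords** Total Generalized Variation, Infimal Convolution, Optimal Constants, Convex Domains

## 1 Introduction

Two common remedies for the staircasing of total variation regularization are the infimal convolution ICTV of Chambolle and Lions (cf. [CL97]) and the total generalized variation of Bredies, Kunisch and Pock (cf. [BKP10]). Following Benning, Brune, Burger and Müller [BBBM13], we abbreviate the latter by GTV. Those authors compared the second-order anisotropic functionals on a planar rectangle $\Omega$. Their Lemmas 1 and 4 give a constant $C(\beta)>0$ such that

$$C(\beta)\,\mathrm{TV}(u)\le \mathrm{GTV}_\beta(u)\le \mathrm{ICTV}_\beta(u)\le \mathrm{TV}(u)\qquad\text{if }\int_\Omega u\,dx=0,\ \int_\Omega xu\,dx=0. \tag{1.1}$$

On bounded Lipschitz domains the equivalence is due to Bredies and Valkonen for second order (cf. [BV11]) and to Bredies and Holler for arbitrary order (cf. [BH14] and the survey [BH20]). It underlies the well-posedness theory and also enters finite element error estimates (cf. [KHB⁺26]). These results leave the size of the constant unspecified. Papafitsoros and Valkonen showed that for large $\beta$ the value $\mathrm{GTV}_\beta(u)$ is the distance of $Du$ from the infinitesimal rigid motions (cf. [PV15]). We are not aware of earlier work that determines the best constants in dimension $n\ge2$.

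Our aim is to find these constants on bounded convex domains. Let $L$ be the diameter, $r$ the inradius, and $a_j$ the weight of the term of order $j$. Up to factors depending only on the dimension $n\ge 2$ and the order $k\ge2$, Theorem 1 shows that

$$\sup_u\frac{\min_{\deg p<k}\mathrm{TV}(u-p)}{\mathrm{GTV}_a(u)}\asymp\frac{L^{k-1}}{a_k}+\sum_{j<k}\frac{L^j}{r\,a_j},\qquad \sup_{a}\sup_u\frac{\mathrm{ICTV}_a(u)}{\mathrm{GTV}_a(u)}\asymp\Big(\frac Lr\Big)^{\lfloor k/2\rfloor}.$$

Thus the two models are equivalent uniformly in all weights, but on thin domains they differ by a power of the eccentricity that grows with the order. Korn's inequality is not available for this comparison, since it fails in $L^1$ (cf. [Orn62]).

Theorem 2 returns to the setting of (1.1), on boxes of any dimension $n\ge2$. It determines the best $C(\beta)$ exactly for $\beta$ below an explicit threshold, and within the factor $12n$ for all $\beta$. Theorem 3 gives the exact supremum of $\mathrm{ICTV}_\beta/\mathrm{GTV}_\beta$ on convex domains for sufficiently large $\beta$.

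We proceed as follows. Section 2 introduces the functionals and compares them in the interior of the domain. Section 3 treats the larger scales, where the geometry enters, and proves Theorem 1. Section 4 contains the exact constants.

## 2 Higher-Order TV Functionals and their Local Comparison

In this section we fix notation, describe GTV by measures, and compare it with ICTV on balls inside the domain.

### 2.1 The Functionals

Throughout, $n,k\ge2$, and $\Omega\subset\mathbb R^n$ is bounded, open and convex, with Euclidean diameter $L$ and inradius $r$. We put $d(x)=\operatorname{dist}(x,\mathbb R^n\setminus\Omega)$ and $B_s=B(0,s)$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $n$ and $k$.

Tensors carry either the $\ell^1$-norm of their entries (the anisotropic case) or the $\ell^2$-norm (the isotropic case). Test fields carry the dual norm. In the estimates of Sections 2 and 3 this choice affects only $c$ and $C$, so we prove them with the $\ell^2$-norm. We write $\|\mu\|=|\mu|(\Omega)$ for the total mass of a measure, which for a function is its $L^1$-norm. For other distributions $\|\mu\|=\infty$.

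Let $\mathcal E$ be the symmetrized derivative, $\odot$ the symmetrized tensor product, and $\mathcal P$ the space of polynomials of degree less than $k$. For $a\in(0,\infty)^k$ and $u\in L^1(\Omega)$ define

$$\mathrm{GTV}_a(u)=\sup\Big\{\int_\Omega u\operatorname{div}^kq\,dx:\ q\in C_c^\infty(\Omega;\mathrm{Sym}^k(\mathbb R^n)),\ \|\operatorname{div}^{k-j}q\|_\infty\le a_j,\ 1\le j\le k\Big\},$$

$$\mathrm{ICTV}_a(u)=\inf\Big\{\sum_{j=1}^ka_j\|D^ju_j\|:\ u=\sum_{j=1}^ku_j,\ u_j\in L^1(\Omega)\Big\}.$$

Further, let $\mathrm{TV}(u)=\|Du\|$ and $\mathrm{TV}_{\mathcal P}(u)=\min_{p\in\mathcal P}\mathrm{TV}(u-p)$. For $k=2$ and $a=(1,\beta)$ we use the subscript $\beta$, as in (1.1).

The $L^1$ Poincaré inequality holds on convex domains with constant $L/2$ (cf. [AD04]). By iteration and approximation, for $f\in L^1(\Omega)$ and $1\le j\le k$ there is a polynomial $p$ of degree less than $j$ with

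$$\|D^l(f-p)\|\le CL^{j-l}\|D^jf\|,\qquad 0\le l\le j. \tag{2.1}$$

A *representation* of $u$ is a tuple $(\mu_1,\dots,\mu_k)$ of finite $\mathrm{Sym}^j(\mathbb R^n)$-valued measures $\mu_j$ such that

$$D^ku=\sum_{j=1}^k\mathcal E^{k-j}\mu_j\quad\text{in }\Omega. \tag{2.2}$$

The following lemma is a form of the minimum formula of [BV11, BH14].

**Lemma 1 (Representation)** *For $u\in L^1(\Omega)$, the value $\mathrm{GTV}_a(u)$ is the minimum of $\sum_ja_j\|\mu_j\|$ over all representations, and is infinite if there is none. In particular $\mathrm{GTV}_a\le\mathrm{ICTV}_a\le a_1\mathrm{TV}_{\mathcal P}$.*

*Proof* Testing (2.2) gives $\mathrm{GTV}_a(u)\le\sum_j a_j\|\mu_j\|$. Conversely, equip $\prod_jC_0(\Omega;\mathrm{Sym}^j(\mathbb R^n))$ with the norm $\max_j\|\cdot\|_\infty/a_j$. The functional $((-1)^{k-j}\operatorname{div}^{k-j}q)_j\mapsto\langle D^ku,q\rangle$ is defined on a subspace and has norm $\mathrm{GTV}_a(u)$. If this is finite, the theorems of Hahn–Banach and Riesz give a representation attaining it. For the inequalities take $\mu_j=D^ju_j$, and then the decomposition $u_1=u-p$, $u_k=p$. ∎

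### 2.2 Interior Estimates

On a ball we assign each dyadic scale to the order of differentiation that is cheapest at that scale.

**Lemma 2 (Interior estimate)** *Let $(\mu_j)$ represent $u\in L^1(\Omega)$, let $B$ be a ball with $2B\subset\Omega$, and let $b\in(0,\infty)^k$. Then $u=\sum_ju_j$ on $B$, with $u_j\in L^1(B)$ and*

$$\sum_jb_j|D^ju_j|(B)\le C\sum_jb_j|\mu_j|(2B).$$

*Proof* Since the weights are arbitrary, we may rescale to $B=B_1$. Put $M_l=|\mu_l|(2B)$ and $w_j=D^ju-\sum_{l\le j}\mathcal E^{j-l}\mu_l$. Then $w_k=0$ and

$$\mathcal E^{k-j}w_j=\sum_{l>j}\mathcal E^{k-l}\mu_l. \tag{2.3}$$

We use an algebraic argument of Smith (cf. [Smi70]). Identify symmetric $j$-tensors with homogeneous polynomials $W(y)$. The symbol of $\mathcal E^{k-j}$ is $W\mapsto(\xi\cdot y)^{k-j}W$, which is injective for $\xi\in\mathbb C^n\setminus\{0\}$. By the Nullstellensatz, its maximal minors generate an ideal containing all monomials of some degree $N=N(n,k)\ge k$. By Cramer's rule, every derivative of $w_j$ of order $N$ is therefore a fixed linear combination of derivatives of $\mathcal E^{k-j}w_j$ of order $N-k+j$.

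Choose a smooth $\eta$, supported in a centered cube inside $B_1$, with integral one and vanishing moments of orders $1,\dots,N-1$. Let $\eta_s=s^{-n}\eta(\cdot/s)$. All moments of $\eta_{1/2}-\eta$ of order less than $N$ vanish. Hence this function is a sum of $N$-th derivatives of functions in $C_c^\infty(B_1)$. Together with (2.3) this gives

$$\|(\eta_{s/2}-\eta_s)*w_j\|_{L^1(B)}\le C\sum_{l>j}s^{l-j}M_l,\qquad 0<s\le1.$$

Sum over dyadic $s$, and in the remaining terms of $D^ju$ put the derivatives on the kernels. For dyadic $0<\sigma<\tau\le1$ we obtain

$$\big|D^j((\eta_\sigma-\eta_\tau)*u)\big|(B)\le C\sum_{l\le j}\sigma^{l-j}M_l+C\sum_{l>j}\tau^{l-j}M_l. \tag{2.4}$$

For $j=1$ the bound is independent of $\sigma$. It then holds also for $\sigma=0$, with $\eta_0*u=u$.

For dyadic $s\le1$ let $j(s)$ be the smallest minimizer of $j\mapsto b_js^{-j}$. If $s<s'$, multiplying the two minimality inequalities gives $(s'/s)^{j(s)}\le(s'/s)^{j(s')}$. Thus $j(s)$ is nondecreasing, and it equals $1$ for small $s$. Each set $I_j=\{s:j(s)=j\}$ therefore consists of consecutive scales.

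If $I_j$ is empty, put $u_j=0$. Otherwise put $u_j=(\eta_\sigma-\eta_\tau)*u$, with $\tau=\max I_j$ and $\sigma=\frac12\inf I_j$. Minimality gives $b_j\tau^{l-j}\le b_l$ for $l>j$ and $b_j(2\sigma)^{l-j}\le b_l$ for $l<j$. Hence (2.4) yields $b_j|D^ju_j|(B)\le C\sum_lb_lM_l$.

These functions sum to $u-\eta*u$. By (2.2) and (2.1) there is $p\in\mathcal P$ with $|D^j(\eta*u-p)|(B)\le C\sum_lM_l$ for all $j\le k$. Add $\eta*u-p$ to $u_{j(1)}$, which has the smallest weight, and add $p$ to $u_k$. ∎

## 3 Functional Estimates on Convex Domains

Lemma 2 handles the scales below the distance to the boundary. At larger scales we work on the possibly very thin sets $K(x,s)=\Omega\cap B(x,s)$, where $x\in\Omega$. By convexity,

$$K(x,\lambda s)\subset x+\lambda\,(K(x,s)-x),\qquad\lambda\ge1. \tag{3.1}$$

Passing from $s$ to $\lambda s$ thus multiplies the volume by at most $\lambda^n$ and the inradius by at most $\lambda$.

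### 3.1 Averaged Taylor Polynomials

By John's theorem (cf. [Joh48]), a bounded open convex set $K$ contains a unique ellipsoid $x_K+A_KB_1$ of maximal volume, with $A_K$ symmetric positive definite, and $K\subset x_K+nA_KB_1$. If $\rho$ is the inradius of $K$, then $\det A_K\asymp|K|$ and the eigenvalues of $A_K$ lie in $[\rho/n,\operatorname{diam}K]$.

Fix a radial $\omega\in C_c^\infty(B_{1/2})$ with integral one. Let $T_zu$ be the Taylor polynomial of degree $k-1$ at $z$, and set

$$\Pi_Ku=\int\omega(y)\,T_{x_K+A_Ky}u\,dy.$$

Integration by parts extends $\Pi_K$ to a bounded projection of $L^1(K)$ onto $\mathcal P$. The construction commutes with affine changes of variables. Averaged Taylor polynomials are classical (cf. [DS80]), and Dekel and Leviatan combined them with John's theorem (cf. [DL04]). Here we need to know how often the small width $\rho$ enters the contribution of each $\mu_j$.

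**Lemma 3 (Change of scale)** *Let $(\mu_j)$ represent $u\in L^1(\Omega)$. Let $K'\subset K\subset\Omega$ be open and convex, with $|K|\le3^n|K'|$ and $\operatorname{diam}K\le s$, and let $\rho$ be the inradius of $K$. There are a compact set $H\subset K$, on which $d\ge c\rho$, and polynomials $\pi_j\in\mathcal P$ such that $\Pi_{K'}u-\Pi_Ku=\sum_{j=1}^k\pi_j$ and*

$$\sup_K|D^l\pi_j|\le C\,s^{j-l}\Big(\frac s\rho\Big)^{\min\{l,k-j\}}\frac{|\mu_j|(H)}{|K|},\qquad0\le l\le k. \tag{3.2}$$

*Proof* Write $A=A_K$ and use the coordinates $x=x_K+A\tilde x$, so that $B_1\subset\tilde K\subset B_n$. Let $x'+A'B_1$ be the John ellipsoid of $\tilde K'$. It lies in $B_n$ and $\det A'\ge(3n)^{-n}$, so the eigenvalues of $A'$ lie in $[c,n]$. Let $\tilde H$ be the closed convex hull of $B_{1/2}\cup(x'+A'B_{1/2})$. By convexity $\tilde H+B_c\subset\tilde K$. Hence $d\ge c\rho$ on $H=x_K+A\tilde H$.

Consider the affine maps $z_t(y)=(1-t)y+t(x'+A'y)$ and the vector field

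$$\tilde V(z)=\int_0^1\frac{(\omega\,\dot z_t)(z_t^{-1}(z))}{\det((1-t)I+tA')}\,dt.$$

It is smooth and supported in $\tilde H$, and its derivatives up to order $k$ are bounded by $C$. Put $V(z)=(\det A)^{-1}A\tilde V(\tilde z)$. For a smooth function $f$ we have

$$\frac{d}{dt}T_{z_t}f(x)=\frac1{(k-1)!}D^kf(z_t)\big[\dot z_t,x-z_t,\dots,x-z_t\big].$$

Integrating against $\omega(y)\,dy\,dt$ and returning to the original coordinates gives

$$\Pi_{K'}u(x)-\Pi_Ku(x)=\langle D^ku,\Psi_x\rangle,\qquad\Psi_x(z)=\frac{V(z)\odot(x-z)^{\otimes(k-1)}}{(k-1)!}.$$

By mollification this holds for $u\in L^1(\Omega)$. In view of (2.2) we define $\pi_j(x)=(-1)^{k-j}\langle\mu_j,\operatorname{div}^{k-j}\Psi_x\rangle$. These polynomials belong to $\mathcal P$, so (3.2) is trivial for $l=k$.

Let $l<k$, let $x\in K$, and let $e$ be a unit vector. The $l$-th derivative of $\Psi_x$ with respect to $x$ in direction $e$ is a constant multiple of $e^{\otimes l}\odot W$, where

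$$W(z)=V(z)\odot(x-z)^{\otimes(k-1-l)}=(\det A)^{-1}A^{\otimes(k-l)}\tilde W(\tilde z).$$

The derivatives of $\tilde W$ up to order $k$ are bounded by $C$. Each divergence removes one factor $A$, while $\partial_e$ becomes differentiation along $A^{-1}e$. Therefore

$$|\partial_e^i\operatorname{div}^hW|\le C|K|^{-1}\rho^{-i}s^{k-l-h},\qquad h\le k-l,\quad i+h\le k.$$

For a symmetric $m$-tensor field $U$ we have $(m+1)\operatorname{div}(e\odot U)=\partial_eU+m\,e\odot\operatorname{div}U$. Thus $\operatorname{div}^{k-j}(e^{\otimes l}\odot W)$ is a linear combination of the terms $e^{\otimes(l-i)}\odot\partial_e^i\operatorname{div}^hW$ with $i+h=k-j$, $i\le l$ and $h\le k-l$. Each is bounded by $C|K|^{-1}s^{j-l}(s/\rho)^i$, and $i\le\min\{l,k-j\}$. Polarization in $e$ proves (3.2). ∎

### 3.2 A Multiscale Decomposition

We now add up the contributions of all scales. Since the sets $H$ stay away from the boundary, each point contributes to a limited range of scales.

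**Proposition 1** *Let $(\mu_j)$ represent $u\in L^1(\Omega)$. Then $u=\Pi_\Omega u+g+\sum_{j=1}^kv_j$ with $g,v_j\in L^1(\Omega)$, where*

$$\mathrm{ICTV}_b(g)\le C\sum_jb_j\|\mu_j\|\quad\text{for all }b\in(0,\infty)^k, \tag{3.3}$$

$$\|Dv_j\|\le C\frac{L^j}r\|\mu_j\|,\qquad\|D^jv_j\|\le C\Big(\frac Lr\Big)^{\min\{j,k-j\}}\|\mu_j\|\quad\text{for }j<k, \tag{3.4}$$

$$\|Dv_k\|\le CL^{k-1}\|\mu_k\|,\qquad\|D^kv_k\|\le C\log(L/r)\,\|\mu_k\|. \tag{3.5}$$

*Proof* For $m\ge0$ let $s_m=2^{-m}L$, and let $X_m$ be a maximal $s_m$-separated subset of $\Omega$. Choose a smooth partition of unity $(\varphi_{m,x})_{x\in X_m}$ on $\Omega$, with $\varphi_{m,x}$ supported in $B(x,2s_m)$. Choose smooth functions $\chi_m$ equal to $1$ where $d\le20s_m$ and to $0$ where $d\ge30s_m$. This can be done so that the $l$-th derivatives of all these functions are bounded by $Cs_m^{-l}$ for $l\le k$. Set

$$S_mu=\sum_{x\in X_m}\varphi_{m,x}\,\Pi_{K(x,6s_m)}u.$$

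Then $S_0u=\Pi_\Omega u$ and $\chi_0=1$. Summation by parts gives

$$u-\Pi_\Omega u=\sum_{m\ge1}(\chi_{m-1}-\chi_m)(u-S_mu)+\sum_{m\ge0}\chi_m(S_{m+1}u-S_mu). \tag{3.6}$$

Both sums are locally finite in $\Omega$. We call the first one $g$.

*The first sum.* Its terms split into pieces $\psi\,(u-\Pi_{K(x,6s_m)}u)$ with $\psi=(\chi_{m-1}-\chi_m)\varphi_{m,x}$. If $\psi\not\equiv0$, then $18s_m\le d(x)\le62s_m$. Thus $K(x,6s_m)$ is a ball $B$, and $6s_m\le d\le74s_m$ on $2B$. The balls $2B$ therefore lie in $\Omega$ and have overlap at most $C$, counting all scales together.

Decompose $u=\sum_j u_j$ on $B$ by Lemma 2. Apply (2.1) on $B$, and use that $\Pi_B$ fixes $\mathcal P$ and is bounded on $L^1(B)$. With the product rule and scaling we get

$$s_m^{-j}\|\psi(u_j-\Pi_Bu_j)\|+\|D^j(\psi(u_j-\Pi_Bu_j))\|\le C|D^ju_j|(B).$$

Summing the functions $\psi(u_j-\Pi_Bu_j)$ over all pieces gives a decomposition of $g$ in $L^1(\Omega)$ that proves (3.3).

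*The second sum.* Its terms split into pieces $\psi\,(\Pi_{K'}u-\Pi_Ku)$, where

$$\psi=\chi_m\varphi_{m,x}\varphi_{m+1,x'},\qquad K=K(x,6s_m),\qquad K'=K(x',3s_m).$$

If $\psi\not\equiv0$, then $|x-x'|<3s_m$. Hence $K'\subset K\subset K(x',9s_m)$, and (3.1) gives $|K|\le3^n|K'|$. Apply Lemma 3 with $s=12s_m$, and let $v_j$ be the sum of the functions $\psi\pi_j$ over all pieces. By the product rule,

$$\|D^l(\psi\pi_j)\|\le Cs_m^{j-l}(s_m/\rho)^{\min\{l,k-j\}}|\mu_j|(H).$$

Let $z\in H$. By (3.1) we have $\rho\ge s_mr/L$, so $d(z)\ge cs_mr/L$. Since $\psi\not\equiv0$, we also have $d(x)\le32s_m$ and thus $d(z)\le38s_m$. It follows that $B(z,d(z))\subset K(x,44s_m)$, and (3.1) gives $d(z)\le8\rho$. For fixed $m$, the point $z$ lies in at most $C$ of the sets $H$. Consequently, for $0\le l\le j$,

$$\|D^lv_j\|\le C\int_\Omega\ \sum_{m:\ c\le s_m/d(z)\le CL/r}s_m^{j-l}\Big(\frac{s_m}{d(z)}\Big)^{\min\{l,k-j\}}\,d|\mu_j|(z).$$

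If $l=j=k$, every summand is one. There are at most $C\log(L/r)$ of them, since $L/r\ge2$. In every other case the summand is proportional to a positive power of $s_m$. The sum is then geometric and bounded by $CL^{j-l}(L/r)^{\min\{l,k-j\}}$. The choices $l=0,1,j$ give $v_j\in L^1(\Omega)$, (3.4) and (3.5). ∎

### 3.3 Optimal Dependence on Weights and Geometry

With suprema over $u\in BV(\Omega)\setminus\mathcal P$, the best constants in the three comparisons are

$$\kappa_G(a)=\sup\frac{\mathrm{TV}_{\mathcal P}(u)}{\mathrm{GTV}_a(u)},\qquad\kappa_I(a)=\sup\frac{\mathrm{TV}_{\mathcal P}(u)}{\mathrm{ICTV}_a(u)},\qquad R(a)=\sup\frac{\mathrm{ICTV}_a(u)}{\mathrm{GTV}_a(u)}.$$

The estimate of $\kappa_I$ below is essentially the Poincaré inequality. We include it for comparison.

**Theorem 1** *Let $n,k\ge2$ and let $\Omega\subset\mathbb R^n$ be bounded, open and convex. For all $a\in(0,\infty)^k$,*

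$$\kappa_G(a)\asymp\frac{L^{k-1}}{a_k}+\sum_{j=1}^{k-1}\frac{L^j}{r\,a_j},\qquad\kappa_I(a)\asymp\sum_{j=1}^k\frac{L^{j-1}}{a_j}.$$

*Moreover,*

$$\sup_{a\in(0,\infty)^k}R(a)\asymp(L/r)^{\lfloor k/2\rfloor}.$$

*The implicit constants depend only on $n$ and $k$.*

*Proof* *Upper bounds.* By (2.1), $\mathrm{TV}_{\mathcal P}(u_j)\le CL^{j-1}\|D^ju_j\|$. This proves the bound for $\kappa_I$.

Next apply Proposition 1 to a minimizing representation of $u$. The bound for $\kappa_I$ and (3.3) with $b_j=L^{j-1}$ give $\mathrm{TV}_{\mathcal P}(g)\le C\sum_jL^{j-1}\|\mu_j\|$. Adding the first estimates in (3.4) and (3.5), we find

$$\mathrm{TV}_{\mathcal P}(u)\le CL^{k-1}\|\mu_k\|+C\sum_{j<k}\frac{L^j}r\|\mu_j\|.$$

This proves the bound for $\kappa_G$. Finally, (3.3) with $b=a$ and the second estimates in (3.4) and (3.5) give

$$\mathrm{ICTV}_a(u)\le\mathrm{ICTV}_a(g)+\sum_ja_j\|D^jv_j\|\le C(L/r)^{\lfloor k/2\rfloor}\,\mathrm{GTV}_a(u).$$

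*Lower bounds.* After a rigid motion, the John ellipsoid of $\Omega$ is $AB_1$, where $A$ is diagonal with decreasing entries. The first entry is comparable to $L$ and the last to $r$. In particular $|x_1|\le L$ and $|x_n|\le nr$ on $\Omega$.

Let $\zeta(x)=\omega(A^{-1}x)/\det A$. For a multi-index $\gamma$ of length $k$ put $\Lambda_\gamma(f)=\langle\partial^\gamma f,\zeta\rangle$. This functional vanishes on $\mathcal P$, and $\Lambda_\gamma(x^\gamma)=\gamma!$. Moving $k-l$ derivatives onto $\zeta$ shows that

$$|\Lambda_\gamma(f)|\le\frac{C\|D^lf\|}{|\Omega|}\cdot\begin{cases}L^{l-k}&\text{if }\gamma_1\ge k-l,\\ r^{l-k}&\text{in any case.}\end{cases} \tag{3.7}$$

Consider $f_h=x_1^{k-h}x_n^h$. For $1\le j\le k-h$ we have

$$D^kf_h=\mathcal E^{k-j}\Big(\frac{k!}{(k-j)!}\,x_1^{k-j-h}x_n^h\,e_1^{\otimes j}\Big),$$

because both sides take the value $k!\,\xi_1^{k-h}\xi_n^h$ on $(\xi,\dots,\xi)$. Lemma 1 gives

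$$\mathrm{GTV}_a(f_h)\le Ca_jL^{k-j-h}r^h|\Omega|. \tag{3.8}$$

By (3.7) with $l=1$, we have $\mathrm{TV}_{\mathcal P}(f_h)\ge cL^{k-1}|\Omega|$ for $h=0,1$. The lower bound for $\kappa_G$ follows from (3.8), with $h=1$ for $j<k$ and $h=0$ for $j=k$. The lower bound for $\kappa_I$ follows from $\mathrm{ICTV}_a(f_0)\le a_j\|D^jf_0\|\le Ca_jL^{k-j}|\Omega|$.

For $R$, take $h=\lfloor k/2\rfloor$ and $j=k-h\ge h$. Choose $a_j=L^{-h}$ and $a_l=r^{l-k}$ for $l\ne j$. Applying (3.7) to each term of a decomposition of $f_h$ gives $\mathrm{ICTV}_a(f_h)\ge c|\Omega|$. By (3.8), $\mathrm{GTV}_a(f_h)\le C(r/L)^h|\Omega|$. ∎

## 4 Exact Constants

From now on $k=2$ and $a=(1,\beta)$. Theorem 1 then reads $\kappa_G\asymp L/\min\{\beta,r\}$. We compute exact constants for small and for large $\beta$, and here the choice of norm matters.

### 4.1 Boxes and Small Weights

Let $\Omega=\prod_{i=1}^n(0,\ell_i)$ with $\ell_1\ge\dots\ge\ell_n$, and use the anisotropic norms. Let $C_*(\beta)$ be the largest constant for which (1.1) holds for all $u\in BV(\Omega)$ with vanishing zeroth and first moments.

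**Theorem 2** *In this setting, for all $n\ge2$ and $\beta>0$,*

$$\frac2{\ell_1}\min\Big\{\beta,\frac{\ell_n}{12n}\Big\}\le C_*(\beta)\le\frac2{\ell_1}\min\{\beta,\ell_n\}.$$

*In particular $C_*(\beta)=2\beta/\ell_1$ for $\beta\le\ell_n/(12n)$, and this value is attained by $u=|x_1-\ell_1/2|-\ell_1/4$.*

As in [BBBM13, Lemma 4], we correct a test field by a quadratic polynomial, write it as the divergence of a matrix field, and symmetrize. We replace the Neumann problem used there by an explicit construction that depends nonlinearly on the test field.

*Proof* *Upper bounds.* The stated function has vanishing moments, $\mathrm{TV}(u)=|\Omega|$, and $\mathrm{GTV}_\beta(u)\le\beta\|D^2u\|=2\beta|\Omega|/\ell_1$.

The function $u=(x_1-\ell_1/2)(x_n-\ell_n/2)$ also has vanishing moments, and $\mathrm{TV}(u)\ge\ell_1|\Omega|/4$. It is represented by $\mu_1=(2x_n-\ell_n)e_1$ and $\mu_2=0$, so $\mathrm{GTV}_\beta(u)\le\ell_n|\Omega|/2$.

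*Two densities.* On $[0,1]$ let $\sigma(t)=4t(1-t)$, $P=\frac32\sigma$, and

$$\theta_0(t)=\min\{2-\sigma(t),\ 4-\tfrac72\sigma(t),\ 24t,\ 24(1-t)\}.$$

The minimum of the first two entries has integral $\frac43-\frac1{3\sqrt5}$. It is at most $2$, so the last two entries lower the integral by at most $\frac16$. Hence $\int\theta_0>1$. Put $\theta=\theta_0/\int\theta_0$.

Both $P$ and $\theta$ are probability densities, symmetric about $\frac12$. They vanish at the endpoints, are bounded by $2$, and are $24$-Lipschitz. By construction,

$$\theta+\max\{\theta,P\}\le4-2\sigma. \tag{4.1}$$

We shall also use that a function $f$ on $[0,1]$, with mean $\bar f$ and values in an interval of length $O$, satisfies

$$\Big|\int_0^t(f-\bar f)\Big|=\Big|(1-t)\int_0^tf-t\int_t^1f\Big|\le\frac{O\,\sigma(t)}4. \tag{4.2}$$

*Correction of the test field.* Let $u$ have vanishing moments, and let $p\in C_c^\infty(\Omega;\mathbb R^n)$ with $|p_i|\le1$. Write $t_i=x_i/\ell_i$ and $\sigma_i=\sigma(t_i)$, and let $\bar p_i$ be the mean of $p_i$. Put $\tilde p_i=p_i-\bar p_iP(t_i)$. Since $\operatorname{div}(p-\tilde p)$ is affine,

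$$\int_\Omega u\operatorname{div}p\,dx=\int_\Omega u\operatorname{div}\tilde p\,dx.$$

We extend all fields by zero. Then $\operatorname{div}\tilde p\in L^\infty(\mathbb R^n)$. We construct a matrix field $M$ with $\sum_j\partial_jM_{ij}=\tilde p_i$ on $\mathbb R^n$, one row at a time.

*Construction of row $i$.* We may assume $\bar p_i\ge0$, since otherwise we treat $-p_i$ and change the sign of the row. Let $y=(x_j)_{j\ne i}$, and let $m(y)$ be the mean of $p_i$ with respect to $x_i$. Choose $\lambda\in[0,1]$ with $\lambda\int m_+=\int m_-$, where $m_\pm$ are the positive and negative parts. Define

$$G(x)=m(y)W(t_i,y),\qquad W(\cdot,y)=\begin{cases}\lambda\theta+(1-\lambda)P&\text{if }m(y)\ge0,\\ \theta&\text{if }m(y)<0.\end{cases}$$

By the choice of $\lambda$, the mean of $G$ with respect to $y$ is $\bar p_iP(t_i)$. For fixed $x_i$, the values of $G$ lie between $-\theta(t_i)$ and $\max\{\theta,P\}(t_i)$. Moreover $|\partial_iG|\le24/\ell_i$.

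Set $M_{ii}=\int_0^{x_i}(p_i-G)$, which vanishes for $x_i\in\{0,\ell_i\}$. The function $F(t)=\int_0^tW(\cdot,y)$ is nondecreasing and $F(\frac12)=\frac12$. Since $M_{ii}=(1-F(t_i))\int_0^{x_i}p_i-F(t_i)\int_{x_i}^{\ell_i}p_i$, we obtain

$$|M_{ii}|\le\ell_i\Big[\tfrac12-2\big(t_i-\tfrac12\big)\big(F(t_i)-\tfrac12\big)\Big]\le\frac{\ell_1}2,\qquad|\partial_iM_{ii}|\le3.$$

For $j\ne i$ let $G_j$ be the mean of $G$ over all $x_l$ with $l<j$ and $l\ne i$. Let $\bar G_j$ be the mean of $G_j$ over $x_j$, and set $M_{ij}=\int_0^{x_j}(G_j-\bar G_j)$. The sum $\sum_{j\ne i}\partial_jM_{ij}$ telescopes to $G-\bar p_iP(t_i)$. Hence $\sum_j\partial_jM_{ij}=\tilde p_i$.

The entry $M_{ij}$ vanishes for $x_j\in\{0,\ell_j\}$ and for $x_i\in\{0,\ell_i\}$, so its derivatives in these two directions carry no boundary terms. By (4.1) and (4.2),

$$|M_{ij}|\le\frac{\ell_j}4(4-2\sigma_i)\sigma_j,\qquad|\partial_iM_{ij}|\le\frac{12\ell_j}{\ell_i}.$$

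*Symmetrization.* Let $q=\frac12(M+M^T)$. Then $\operatorname{div}^2q=\operatorname{div}\tilde p$ on $\mathbb R^n$. The diagonal entries are bounded by $\ell_1/2$, and for $i\ne j$,

$$|q_{ij}|\le\frac{\ell_1}2(\sigma_i+\sigma_j-\sigma_i\sigma_j)\le\frac{\ell_1}2.$$

Furthermore,

$$|(\operatorname{div}q)_i|=\frac12\Big|\tilde p_i+\sum_j\partial_jM_{ji}\Big|\le\frac12\Big(\frac52+3+12(n-1)\frac{\ell_1}{\ell_n}\Big)\le\frac{6n\ell_1}{\ell_n}.$$

Let $x_0$ be the center of $\Omega$ and let $\tau\uparrow1$. Sufficiently fine mollifications of $\tau q(x_0+(x-x_0)/\tau)$ belong to $C_c^\infty(\Omega)$ and obey the same bounds. Their double divergences converge boundedly and pointwise in $\Omega$ to $\operatorname{div}\tilde p$. Therefore

$$\int_\Omega u\operatorname{div}p\,dx\le\max\Big\{\frac{\ell_1}{2\beta},\frac{6n\ell_1}{\ell_n}\Big\}\mathrm{GTV}_\beta(u).$$

Taking the supremum over $p$ completes the proof. ∎

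On a rectangle the constant is thus exact whenever $\beta$ is at most $1/24$ of the shorter side. This covers, for instance, $\beta=2.5$ on a square of side $200$, the values in the two-ramps experiment of [BBBM13].

### 4.2 Large Weights

In one dimension ICTV and GTV coincide (cf. [BBBM13, Theorem 1]). For large $\beta$ we can compute exactly how far apart they are in higher dimensions. For a skew-symmetric matrix $A\ne0$ put

$$\alpha(A)=\min_{b\in\mathbb R^n}\|Ax-b\|,\qquad\delta(A)=\inf_{v\in W^{1,1}(\Omega)}\|Ax-\nabla v\|.$$

Then $0<\delta(A)\le\alpha(A)$, since $Ax$ has nonzero curl and constants are gradients. Both quantities are invariant under translations of $\Omega$. The infimum is unchanged if we admit $v\in BV(\Omega)$. To see this, assume $0\in\Omega$, mollify $\tau^{-2}v(\tau x)$ with an even kernel, and let $\tau\uparrow1$.

**Theorem 3** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded, open and convex. For either choice of norm there is $\beta_*(\Omega)<\infty$ such that, for $\beta\ge\beta_*$,*

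$$R(1,\beta)=\kappa_G(1,\beta)=R_\infty:=1+\sup_{A=-A^T\ne0}\frac{\alpha(A)}{\delta(A)}\ge2.$$

*In the isotropic case, $R_\infty=2$ if and only if $\Omega$ is a ball. For $n=2$, with lengths and distances measured in the chosen norm,*

$$R_\infty=1+\frac{\min_b\int_\Omega|x-b|\,dx}{2\int_\Omega\operatorname{dist}(x,\partial\Omega)\,dx}. \tag{4.3}$$

*Proof* *Reduction to rigid motions.* This step is the argument of [PV15, Corollary 4]. If $(\mu_1,\mu_2)$ represents $u\in BV(\Omega)$, then $w=Du-\mu_1$ satisfies $\mathcal Ew=\mu_2$ and hence has bounded deformation. By the Sobolev–Korn inequality (cf. [Tem85]) there are a skew-symmetric $A$ and a vector $b$ with $\|w-Ax-b\|\le C_\Omega\|\mu_2\|$, where $C_\Omega$ depends only on $\Omega$. Together with (2.1), this gives for all sufficiently large $\beta$

$$\mathrm{GTV}_\beta(u)=\min_{A=-A^T,\,b}\|Du-Ax-b\|,\qquad\mathrm{ICTV}_\beta(u)=\mathrm{TV}_{\mathcal P}(u).$$

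*Upper bound.* Take a minimizing pair $(A,b)$. If $A=0$, the two values agree. Otherwise $\mathrm{TV}_{\mathcal P}(u)\le\mathrm{GTV}_\beta(u)+\alpha(A)$ and $\mathrm{GTV}_\beta(u)\ge\delta(A)$. Hence the ratio is at most $R_\infty$.

*Lower bound.* We use a staircase construction, an idea familiar from [Alb91]. Fix a skew-symmetric $A\ne0$ and $\varepsilon>0$. Choose $v\in W^{1,1}(\Omega)$ such that $f=\nabla v-Ax$ has $\|f\|\le\delta(A)+\varepsilon$. Choose $f'$ with $\|f-f'\|\le\varepsilon$ that is constant on each of finitely many disjoint cubes in $\Omega$ and zero elsewhere.

On a cube where $f'=b$, set $h(x)=-\tau\{b\cdot x/\tau\}$, with braces denoting the fractional part. Set $h=0$ elsewhere. The absolutely continuous part of $Dh$ is $-f'$. The mass of its singular part $D^sh$ tends to $\|f'\|$ as $\tau\to0$, because the jumps on the faces of the cubes contribute $O(\tau)$.

For $u=v+h$ we have $Du=(Ax+f-f')\,dx+D^sh$. For small $\tau$ it follows that

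$$\mathrm{GTV}_\beta(u)\le\delta(A)+4\varepsilon,\qquad\mathrm{TV}_{\mathcal P}(u)\ge\alpha(A)+\delta(A)-4\varepsilon.$$

Letting $\varepsilon\to0$ proves the formula for $R_\infty$.

*The planar case.* It suffices to consider $Ax=x^\perp=(-x_2,x_1)$. By the Hahn–Banach theorem, $\delta(A)$ is the maximum of $\int_\Omega z\cdot x^\perp$ over all fields with $\|z\|_\infty\le1$ that annihilate gradients. Extended by zero, these fields are divergence free in $\mathbb R^2$. They are therefore exactly the fields $(\nabla\phi)^\perp$, where $\phi$ vanishes outside $\Omega$ and is $1$-Lipschitz for the chosen norm. Since $\int(\nabla\phi)^\perp\cdot x^\perp=-2\int\phi$, the maximum is attained at $\phi=-\operatorname{dist}(\cdot,\partial\Omega)$ in $\Omega$, as in the classical sand-heap solution of plastic torsion. This gives (4.3).

*The equality case.* We now use the Euclidean norm. If $\Omega$ is a ball centered at $0$, then $\Omega$ and the integrable weight $|Ax|^{-1}$ are invariant under the rotations $e^{tA}$. Hence $\int_\Omega|Ax|^{-1}Ax\cdot\nabla v=0$ for smooth $v$, and by density for $v\in W^{1,1}(\Omega)$. This implies $\|Ax-\nabla v\|\ge\|Ax\|$, so $\delta(A)=\alpha(A)$.

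Conversely, suppose $R_\infty=2$, and place the centroid of $\Omega$ at $0$. Fix $A\ne0$, and let $w=Ax-b$ attain $\alpha(A)=\delta(A)$. Since $w\ne0$ almost everywhere, the first variation gives $\int_\Omega|w|^{-1}w\cdot\nabla\psi=0$ for all Lipschitz $\psi$. Take $\psi=|w|\eta$ with $\eta$ smooth. Skew-symmetry gives $w\cdot\nabla|w|=0$, so $\int_\Omega w\cdot\nabla\eta=0$.

Linear $\eta$ yield $b=0$. Applying the identity to $\eta(e^{tA}x)$ then shows that $\int_\Omega\eta(e^{tA}x)\,dx$ is independent of $t$. Thus $e^{tA}\Omega=\Omega$ for every skew-symmetric $A$, and the convex set $\Omega$ is a ball. ∎

For a rectangle with sides $\ell_1\ge\ell_2$ and the anisotropic norms, (4.3) becomes

$$R_\infty=1+\frac{3\ell_1(\ell_1+\ell_2)}{2\ell_2(3\ell_1-\ell_2)},$$

which equals $5/2$ for a square.

## 5 Conclusion and future directions

On bounded convex domains we have determined how the best constant between TV modulo polynomials and GTV depends on the weights and the geometry, up to factors depending only on the dimension and the order. In the same sense we have found the largest possible gap between ICTV and GTV over all weights. For second order we have computed the exact constant in (1.1) on boxes for $\beta\le\ell_n/(12n)$, and the exact gap on convex domains for sufficiently large $\beta$.

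The threshold $\ell_n/(12n)$ has not been optimized, and we do not know the exact constants for intermediate $\beta$. It would also be interesting to determine $R(a)$ for each fixed choice of weights, and to obtain sharp geometric bounds on nonconvex domains.
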